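\documentclass[smallextended,envcountsect]{svjour3}

\usepackage{amsmath,amssymb}

\smartqed

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}

\newcommand{\fix}{{\rm fix\,}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\ex}{{\rm ex}}
\newcommand{\diam}{{\rm diam\,}}

\begin{document}

\title{Sharp trade-offs between feasibility and optimality for quasiequilibrium problems with discontinuous constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp trade-offs for quasiequilibrium problems}

\institute{}

\maketitle

\begin{abstract}
This note determines how accurately a quasiequilibrium problem on a compact convex set can be solved when the bifunction satisfies the assumptions of Ky Fan and the convex-valued constraint map has jumps.
The approximate solutions obtained by Castellani and Giuli may be far from feasible, and in general feasibility can be improved only at the expense of optimality.
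Given bounds on the failure of lower and of upper semicontinuity, we find the sharp threshold for the two errors: it is piecewise linear in the class of Banach spaces and it involves a logarithm in the class of Hilbert spaces.
When feasibility is understood in the weaker sense of Castellani and Giuli, only the failure of lower semicontinuity needs a bound, and we find the sharp threshold in every dimension $n$, both for the worst norm and for the Euclidean norm.
The corresponding best constants for approximate fixed points are $1-2^{-n}$ and $\theta_n$, where $\theta_0=0$ and $\theta_{n+1}=(1+\theta_n^2)/2$.
\end{abstract}
\keywords{Quasiequilibrium problems \and Discontinuous set-valued maps \and Approximate fixed points \and Approximate solutions \and Sharp constants}

\section{Introduction}\label{sect:introduction}

The inequality of Ky Fan \cite{Fa72} solves the equilibrium problem on a compact convex set under weak assumptions on the bifunction.
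In a quasiequilibrium problem the constraints move with the unknown, so that a solution $x$ must meet two requirements: it has to be feasible, that is, to belong to its own constraint set $K(x)$, and it has to be optimal with respect to that set.

The two requirements may conflict when $K$ is discontinuous.
Cubiotti \cite{Cu97} proved an existence theorem in $\R^n$ for lower semicontinuous maps with a closed set of fixed points, and later results such as \cite{CaGi20,CaGiPa18,CoZu19} rest on assumptions of the same kind.
Georgiev and Pardalos \cite{GePa11} asserted that, without the closedness assumption, there still are feasible points which are nearly optimal.
Castellani and Giuli \cite{CaGi16} refuted this assertion and proved a substitute for it: there is an optimal point which is a limit of nearly feasible points.
Such a limit, however, may be far from its own constraint set.
It is therefore natural to ask how small the two errors can be made at one and the same point, and how much of their theorem survives when lower semicontinuity holds only approximately.

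If optimality is disregarded, these become questions about approximate fixed points of discontinuous maps, a subject which goes back to Klee \cite{Kl61}; see also \cite{CrDi91} and, for set-valued maps, \cite{Sm69}.
For a single-valued map with local oscillation $\delta$ the displacement is governed by constants of Jung type \cite{Ph04}, and in the Euclidean space $\R^n$ the best bound is $\delta\sqrt{n/(2n+2)}$ \cite{AdFr25}.
We do not know of sharp results for the one-sided jumps of set-valued maps, nor of results which take optimality into account.

Here we answer both questions for convex-valued maps on compact convex sets and bifunctions satisfying the assumptions of Ky Fan.
Let $\alpha$ and $\beta$ be the errors in feasibility and in optimality, both measured as distances.
Suppose that $K$ misses one of the two semicontinuity properties by at most $m$ and the other one by at most $M\ge m$.
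Then $\alpha<m$ cannot be guaranteed, while $\alpha>M$ can be achieved with $\beta=0$.
For $m<\alpha<M$ the threshold is $\beta=M(M-\alpha)/(M-m)$ in the class of Banach spaces, and
\begin{displaymath}
\beta^2=(M-\alpha)^2+2m\left(M-\alpha-(\alpha-m)\ln\frac{M-m}{\alpha-m}\right)
\end{displaymath}
in the class of Hilbert spaces (Theorem \ref{th:main}).
For lower semicontinuous maps both formulas reduce to $\alpha+\beta=M$.
If limits of nearly feasible points are accepted, as in \cite{CaGi16}, no bound on the failure of upper semicontinuity is needed, and we obtain the threshold in each finite dimension, for the worst norm and for the Euclidean one (Theorem \ref{th:dim}).
This also gives the best constants in an approximate fixed point theorem (Corollary \ref{co:fix}).
All the lower bounds come from finite dimensional examples with a linear bifunction.
We do not decide what happens exactly on the thresholds.

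\section{The results}\label{sect:results}

We first fix the notation.
Throughout, $\E$ is a real Banach space, $B$ is its open unit ball, $\cl$ stands for the closure and $d(x,A)$ is the distance of the point $x$ from the set $A$.
The excess of $A$ over $A'$ is $\ex(A,A')=\sup_{x\in A}d(x,A')$.
Given $K:C\rightrightarrows C$ and $\alpha>0$, we write $K_\alpha(x)=(K(x)+\alpha B)\cap C$, so that the set of fixed points of $K_\alpha$ is
\begin{displaymath}
\fix K_\alpha=\{x\in C:d(x,K(x))<\alpha\}.
\end{displaymath}
We shall use Browder's theorem \cite{Br68}: if $C$ is nonempty, compact and convex, then a map $G:C\rightrightarrows C$ with nonempty convex images and open lower sections $\{x\in C:z\in G(x)\}$ has a fixed point.

The problem under study is
\begin{equation}\label{eq:qep}
\mbox{find } x\in K(x) \mbox{ such that } g(x):=\sup_{y\in K(x)}f(x,y)\le 0.
\end{equation}
We say that (\ref{eq:qep}) is {\em admissible} if $C\subseteq\E$ is nonempty, compact and convex, $K:C\rightrightarrows C$ has nonempty convex images, and $f:C\times C\to\R$ is such that
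\begin{description}
\item[{\rm (i)}] $f$ is lower semicontinuous in the first variable;
\item[{\rm (ii)}] $f$ is quasiconcave in the second variable;
\item[{\rm (iii)}] $f(x,x)\le0$ whenever $x\in C$.
\end{description}
No continuity of $K$ is included in this definition.
Our starting point is the following result, which is proved in \cite[Theorem 2.4]{CaGi16} under a local form of (iii).

\begin{theorem}\label{th:CaGi}
If (\ref{eq:qep}) is admissible and $K$ is lower semicontinuous, then for every $\alpha>0$ some $x\in\cl\fix K_\alpha$ satisfies $f(x,\cdot)\le0$ on $K_\alpha(x)$.
\end{theorem}

A variant of \cite[Example 2.1]{CaGi16} shows how much may be lost in the closure.

\begin{example}\label{ex:line}
Let $C=[0,1]$, $f(x,y)=y-x$, $t\in(0,1)$ and
\begin{displaymath}
K(x)=\left\{\begin{array}{ll}
[0,1] & \mbox{if } x<t,\\
\{0\} & \mbox{if } x\ge t.
\end{array}\right.
\end{displaymath}
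This map is lower semicontinuous.
If $\alpha<t$, then $\fix K_\alpha=[0,t)$ and $g>1-t$ on this set.
The only point supplied by Theorem \ref{th:CaGi} is $x=t$, and its distance from $K(x)$ is $t$, however small $\alpha$ is.
\end{example}

We measure the jumps of $K$ by the two numbers
\begin{align*}
\delta_-(K)&=\sup_{p\in C}\,\limsup_{x\to p}\,\ex(K(p),K(x)),\\
\delta_+(K)&=\sup_{p\in C}\,\limsup_{x\to p}\,\ex(K(x),K(p)).
\end{align*}
Since $C$ is compact, $K$ is lower semicontinuous if and only if $\delta_-(K)=0$, and a map with closed images is upper semicontinuous if and only if $\delta_+(K)=0$.

Given $\beta\ge0$, we call $x\in C$ {\em $\beta$-optimal} if for every $y\in K(x)$ there is $z\in C$ with $\|z-y\|\le\beta$ and $f(x,z)\le0$.
Thus $x$ is $0$-optimal exactly when $g(x)\le0$, and a $\beta$-optimal point satisfies $g(x)\le L\beta$ if $f(x,\cdot)$ is $L$-Lipschitz.
An admissible problem will be called {\em linear} if $K$ has finitely many images, all of them compact, and $f(x,y)=u(y-x)$ for a linear functional $u$ with $\|u\|\le1$.
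In a linear problem a point with $g(x)>\beta$ is not $\beta$-optimal.

Our plan is to reduce (\ref{eq:qep}) to a question about finitely many convex sets, which plays the part that Jung's theorem plays for single-valued maps.
A sequence $A_1,\dots,A_k$ of nonempty compact convex sets is an {\em $(m,M)$-chain} if
\begin{displaymath}
\ex(A_i,A_j)\le m\quad\mbox{and}\quad\ex(A_j,A_i)\le M\qquad\mbox{whenever } i<j.
\end{displaymath}
It is an {\em $m$-chain} if the first of these inequalities holds.
With a chain and a point $y$ we associate the following system in the unknown $z$:
\begin{displaymath}
\Sigma(\alpha,\beta):\qquad \|z-y\|\le\beta,\qquad d(z,A_i)\le\alpha\quad(i=1,\dots,k).
\end{displaymath}
In a Hilbert space, if a closed convex set $C$ contains $y$ and all the $A_i$, then the projection of a solution onto $C$ is again a solution.

The next two lemmas give the two directions of the reduction.
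As in \cite{CaGi16,Cu97}, the first one uses a map which is defined differently near the feasible points and away from them.

\begin{lemma}\label{le:cover}
Let (\ref{eq:qep}) be admissible, $0<\alpha'<\alpha$, $\beta\ge0$, $\gamma_->\delta_-(K)$ and $\gamma_+>\delta_+(K)$.
\begin{description}
\item[{\rm (a)}] If $\fix K_\alpha$ contains no $\beta$-optimal point, then there are a $(\gamma_-,\gamma_+)$-chain of subsets $A_i$ of $C$ and a point $y\in C$, with $d(y,A_i)\le\max\{\gamma_-,\gamma_+\}$ for all $i$, such that $\Sigma(\alpha',\beta)$ has no solution in $C$.
\item[{\rm (b)}] If $\cl\fix K_\alpha$ contains no $\beta$-optimal point, then the same is true with $d(y,A_i)\le\gamma_-$ for all $i$.
\end{description}
\end{lemma}
{\it Proof }
Let $S=\fix K_\alpha$ in case (a), $S=\cl\fix K_\alpha$ in case (b), and $\eta=(\alpha-\alpha')/3$.
For $p\in S$ choose $y_p\in K(p)$ such that $f(p,\cdot)>0$ on the compact set $C\cap(y_p+\beta\,\cl B)$, and a finite $\eta$-net $Q_p$ contained in this set.
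For every $p\in C$ take $r_p\in(0,\eta)$ so small that each $x\in C$ with $\|x-p\|\le2r_p$ has the following properties:
\begin{description}
\item[{\rm (P1)}] $\ex(K(p),K(x))\le\gamma_-$ and $\ex(K(x),K(p))\le\gamma_+$;
\item[{\rm (P2)}] if $p\in S$, then $f(x,\cdot)>0$ on $Q_p$;
\item[{\rm (P3)}] in case (b), if $p\notin S$, then $x\notin S$.
\end{description}
Cover $C$ with finitely many closed balls $p_i+r_{p_i}\cl B$, numbered so that the radii do not increase, and let $I(x)$ be the set of indices of the balls containing $x$.
Then
\begin{equation}\label{eq:order}
\|p_j-p_i\|\le2r_{p_i}\qquad\mbox{if } i,j\in I(x)\mbox{ and } i<j.
\end{equation}
Split $I(x)$ into $I_0(x)=\{i\in I(x):p_i\in S\}$ and $I_1(x)=I(x)\setminus I_0(x)$.
Let $G(x)$ consist of the points $z\in C$ such that
\begin{displaymath}
d(z,K(p_i))<\alpha-\eta\ \mbox{ for all } i\in I_1(x),\qquad f(x,z)>0\ \mbox{ if } I_0(x)\ne\emptyset.
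\end{displaymath}
The images of $G$ are convex by (ii).
Its lower sections are open by (i) and because $I(x')\subseteq I(x)$ for all $x'$ near $x$.
Moreover $G$ has no fixed point.
Indeed, if $x\in G(x)$, then $I_0(x)=\emptyset$ by (iii), so there is $i\in I_1(x)$; but then $d(p_i,K(p_i))<\alpha-\eta+r_{p_i}<\alpha$, contrary to $p_i\notin S$.
By Browder's theorem, $G(x)=\emptyset$ for some $x$, which we now fix.

The set $I_1(x)$ is nonempty, since otherwise (P2) would give $Q_{p_j}\subseteq G(x)$ for $j\in I_0(x)$.
By (\ref{eq:order}) and (P1), the sets $\cl K(p_i)$ with $i\in I_1(x)$, taken in increasing order of $i$, form a $(\gamma_-,\gamma_+)$-chain $A_1,\dots,A_k$.
If $I_0(x)=\emptyset$, take any $y\in A_1$; a solution of $\Sigma(\alpha',\beta)$ in $C$ would belong to $G(x)$.
Otherwise take $j\in I_0(x)$ and $y=y_{p_j}$.
For $i\in I_1(x)$, the distance of $y$ from $K(p_i)$ is at most $\gamma_-$ if $j<i$ and at most $\gamma_+$ if $j>i$.
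In case (b) the second possibility is excluded by (\ref{eq:order}) and (P3).
Finally, if $z\in C$ solved $\Sigma(\alpha',\beta)$, then a point of $Q_{p_j}$ within distance $\eta$ of $z$ would belong to $G(x)$, because $\alpha'+\eta<\alpha-\eta$.
\qed

\begin{lemma}\label{le:example}
Let $0\le m\le M$, $\alpha>0$ and $\beta\ge0$.
Let $A_1,\dots,A_k$ be an $m$-chain, let $y\in\E$, and denote by $C$ the convex hull of $\{y\}\cup A_1\cup\dots\cup A_k$.
Assume that $\Sigma(\alpha,\beta)$ has no solution in $C$.
\begin{description}
\item[{\rm (a)}] If the chain is an $(m,M)$-chain and $d(y,A_i)\le M$ for all $i$, then there is a linear problem on $C$ with $\delta_-(K)\le m$, $\delta_+(K)\le M$ and $g>\beta$ on $\fix K_\alpha$.
The same holds with $\delta_-$ and $\delta_+$ interchanged.
\item[{\rm (b)}] If $d(y,A_i)\le m$ for all $i$, then there is a linear problem on $C$ with $\delta_-(K)\le m$ and $g>\beta$ on $\cl\fix K_\alpha$.
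\end{description}
\end{lemma}
{\it Proof }
The compact set $C$ is covered by the closed sets
\begin{displaymath}
F_i=\{x\in C:d(x,A_i)\ge\alpha\},\qquad W=\{x\in C:d(x,A_i)\le\alpha\mbox{ for all } i\}.
\end{displaymath}
The set $W$ is compact, convex and disjoint from $y+\beta\,\cl B$.
By separation there is a functional $u$ with $\|u\|\le1$ and $u(y-x)>\beta$ for all $x\in W$.
We use it to define $f$.

Consider an ordered list of pairs $(F,A)$ in which the sets $F$ are closed and cover $C$, and let $K(x)$ be the set $A$ of the first pair with $x\in F$.
If $p$ receives its image from the $i$th pair, then all the points near $p$ receive theirs from the $i$th pair or a later one.
Hence $\delta_-(K)$ is at most the largest excess of a set $A$ over a later one, and $\delta_+(K)$ is at most the largest excess of a set $A$ over an earlier one.

For (a) use the list $(F_1,A_1),\dots,(F_k,A_k),(W,C)$, or its reverse.
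The bounds on the jumps hold because $\ex(A_i,C)=0$ and, by convexity of $d(\cdot,A_i)$, $\ex(C,A_i)\le M$.
A point $x\in\fix K_\alpha$ must receive its image from the pair $(W,C)$, so $g(x)\ge u(y-x)>\beta$.

For (b) use the list $(W,\{y\}),(F_1,A_1),\dots,(F_k,A_k)$.
Now $\fix K_\alpha$, and hence its closure, is contained in $W$, where $g(x)=u(y-x)>\beta$.
\qed

We turn to the geometry of chains in Hilbert spaces.
For $0\le m\le\alpha\le M$ put
\begin{displaymath}
H(\alpha)=2\int_\alpha^M\frac{t(t-\alpha)}{t-m}\,dt.
\end{displaymath}
The integrand lies between $0$ and $t$, so $H$ is jointly continuous in $(m,\alpha,M)$.
For $\alpha>m$ it equals the logarithmic expression displayed in Section \ref{sect:introduction}, and differentiation of the integral gives
\begin{equation}\label{eq:ode}
H(\alpha)-(\alpha-m)H'(\alpha)=M^2-\alpha^2,\qquad H(M)=0.
\end{equation}

\begin{lemma}\label{le:upper}
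Let $0\le m<\alpha\le M$.
If $A_1,\dots,A_k$ is an $m$-chain in a Hilbert space and $d(y,A_i)\le M$ for all $i$, then $\Sigma(\alpha,\sqrt{H(\alpha)})$ has a solution.
\end{lemma}
{\it Proof }
Assume $y=0$ and, for $a\ge m$, define
\begin{displaymath}
b(a)=\min\{\|z\|^2:d(z,A_i)\le a\mbox{ for all } i\}.
\end{displaymath}
The points of $A_1$ satisfy the constraints, so $b$ is finite.
It is convex and nonnegative, and $b(M)=0$.
We have to show that $b(\alpha)\le H(\alpha)$.

Let $a\in(m,M)$ be a point where $b$ is differentiable.
We claim that
\begin{equation}\label{eq:diffineq}
b(a)-(a-m)b'(a)\le M^2-a^2.
\end{equation}
If $b(a)=0$, then $b'(a)=0$ and the claim is clear.
Otherwise let $z\ne0$ be the minimizer.
The points of $A_1$ satisfy the constraints strictly, so the multiplier rule yields $z=\sum_{i\in J}\mu_i\nu_i$.
Here $J\ne\emptyset$ and, for $i\in J$, we have $\mu_i>0$, $d(z,A_i)=a$, and $-\nu_i$ is the gradient of $d(\cdot,A_i)$ at $z$.
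Put $\Lambda=\sum_{i\in J}\mu_i$.
If $d(w,A_i)\le a'$ for all $i\in J$, then convexity gives $\langle\nu_i,w-z\rangle\ge a-a'$ for these $i$, and therefore
\begin{equation}\label{eq:kkt}
\|w\|^2\ge b(a)+2\Lambda(a-a')+\|w-z\|^2.
\end{equation}
In particular $b(a')\ge b(a)+2\Lambda(a-a')$ for all $a'\ge m$, whence $b'(a)=-2\Lambda$.
Now let $j=\min J$ and take $w\in A_j$ with $\|w\|\le M$.
Then $d(w,A_i)\le m$ for all $i\in J$, and $\|w-z\|\ge a$.
So (\ref{eq:kkt}) with $a'=m$ proves (\ref{eq:diffineq}).

By (\ref{eq:ode}) and (\ref{eq:diffineq}), the function $(b(a)-H(a))/(a-m)$, which is locally Lipschitz on $(m,M]$, has a nonnegative derivative almost everywhere.
It vanishes at $M$, so it is nonpositive at $\alpha$.
\qed

This bound cannot be lowered.
The extremal chains are obtained by truncating translates of a single cone.

\begin{lemma}\label{le:lower}
Let $0\le m\le M$, $\alpha>0$ and $\beta\ge0$.
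Assume that either $\alpha<m$, or $m\le\alpha<M$ and $\beta^2<H(\alpha)$.
Then some Euclidean space contains an $(m,M)$-chain, with $d(0,A_i)\le M$ for all $i$, such that $\Sigma(\alpha,\beta)$ with $y=0$ has no solution.
\end{lemma}
{\it Proof }
We shall find $\kappa>1$ and unbounded closed convex sets $P_1,\dots,P_N$ such that
\begin{equation}\label{eq:unb1}
\ex(P_i,P_j)\le m,\quad\ex(P_j,P_i)\le\kappa M\quad(i<j),\qquad d(0,P_i)\le\kappa M,
\end{equation}
\begin{equation}\label{eq:unb2}
d(z,P_i)\le\kappa^2\alpha\mbox{ for all } i\quad\Longrightarrow\quad\|z\|>\kappa^2\beta.
\end{equation}
Let us first see why this suffices.
Put $\rho=\kappa M$, take $R>\rho$ with $(R+\rho)/(R-\rho)\le\kappa$, and let $D=R\,\cl B$.
Given any $i,j$ and $x\in P_i\cap D$, let $x'$ be the projection of $x$ onto $P_j$ and $s=\|x-x'\|$.
If $x'\notin D$, choose $q\in P_j$ with $\|q\|\le\rho$ and set
\begin{displaymath}
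t=\frac{\|x'\|-R}{\|x'\|-\rho}\le\frac{s}{R-\rho},\qquad x''=(1-t)x'+tq.
\end{displaymath}
Since $(1-t)\|x'\|+t\rho=R$, the point $x''$ belongs to $P_j\cap D$ and lies within distance $2t\rho$ of $Rx'/\|x'\|$.
The latter point is the projection of $x'$ onto $D$, so it lies within distance $s$ of $x$.
Thus $\|x''-x\|\le s+2t\rho\le\kappa s$.
It follows that $\ex(P_i\cap D,P_j\cap D)\le\kappa\,\ex(P_i,P_j)$, and the sets $A_i=\kappa^{-2}(P_i\cap D)$ have the required properties.

If $\alpha<m$, choose $\kappa>1$ with $\kappa^2\alpha<m$ and let $P_i=me_i+\R^N_+$, where the $e_i$ are the coordinate vectors.
Then (\ref{eq:unb1}) is clear.
A point $z$ as in (\ref{eq:unb2}) has all its coordinates at least $m-\kappa^2\alpha$, so (\ref{eq:unb2}) holds for large $N$.

In the other case choose $\kappa>1$ such that $a_0=\kappa^2\alpha$ satisfies $a_0<M$ and $\kappa^4\beta^2<H(a_0)$.
Note that $a_0>m$.
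Put $h=(M-a_0)/N$ and, for $i=1,\dots,N$,
\begin{displaymath}
a_i=a_0+ih,\qquad c_i=1-\frac m{a_i},\qquad\mu_i=\frac h{c_i}.
\end{displaymath}
Then $0<c_1\le\dots\le c_N\le1$ and $h\le\mu_i=O(1/N)$; here and below the estimates are uniform in the indices.
The unit vectors
\begin{displaymath}
\nu_i=\sqrt{c_1}\,e_1+\sum_{l=2}^i\sqrt{c_l-c_{l-1}}\,e_l+\sqrt{1-c_i}\,e_{N+i}\in\R^{2N}
\end{displaymath}
satisfy $\langle\nu_i,\nu_j\rangle=c_i$ for $i<j$.
For $i=0,\dots,N$ let $z_i=\sum_{l>i}\mu_l\nu_l$ and $\Lambda_i=\sum_{l>i}\mu_l$.
For $i=1,\dots,N$ define
\begin{displaymath}
q_i=z_i+a_i\nu_i,\qquad P_i=q_i+\Gamma,\qquad\mbox{where }\Gamma=\{x:\langle\nu_l,x\rangle\ge0\mbox{ for all } l\}.
\end{displaymath}
The cone $\Gamma$ contains all the $\nu_i$, and hence all the $q_i$.

From $\mu_ic_i=h$ we get $\langle\nu_l,z_i\rangle=c_l\Lambda_i$ for $i\ge l$, and
\begin{equation}\label{eq:nuz}
\langle\nu_l,z_i\rangle=c_l\Lambda_l+a_l-a_i+\mu_l-h\qquad\mbox{for } i<l.
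\end{equation}
Since $a_ic_i=a_i-m$, it follows that
\begin{displaymath}
\langle\nu_l,q_i\rangle=\left\{\begin{array}{ll}
c_l(\Lambda_l+a_l)+\mu_l-h & \mbox{ if } i<l,\\
c_l(\Lambda_l+a_l)+m & \mbox{ if } i=l,\\
c_l(\Lambda_i+a_i) & \mbox{ if } i>l.
\end{array}\right.
\end{displaymath}
As $\mu_i\ge h$, the numbers $\Lambda_i+a_i$ do not increase with $i$.
So, once the term $m$ is removed from the middle line, the right-hand side does not increase with $i$ either.
Consequently, for $i<j$, the product $\langle\nu_l,q_i-q_j\rangle$ is nonnegative if $l\ne j$ and is at least $-m$ if $l=j$.
Hence $q_i-q_j+m\nu_j\in\Gamma$, that is, $P_i+m\nu_j\subseteq P_j$.
This is the first inequality in (\ref{eq:unb1}).

Next,
\begin{equation}\label{eq:normz}
\|z_i\|^2=\sum_{l>i}\mu_l\bigl(\mu_l+2(l-1-i)h\bigr)=2\sum_{l>i}\mu_l(a_l-a_i)+O(1/N).
\end{equation}
Using $\mu_l(a_l-m)=ha_l$, we obtain
\begin{align*}
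\|q_i\|^2&=\|z_i\|^2+2(a_i-m)\Lambda_i+a_i^2\\
&=2h\sum_{l>i}a_l+a_i^2+O(1/N)=M^2+O(1/N).
\end{align*}
The cone $\Gamma$ contains $0$ and every $P_j$, and $\ex(\Gamma,P_i)\le\|q_i\|$.
So the rest of (\ref{eq:unb1}) holds for large $N$.

Finally, suppose that $d(z,P_l)\le a_0$ for all $l$.
By (\ref{eq:nuz}),
\begin{displaymath}
\langle\nu_l,z\rangle\ge\langle\nu_l,q_l\rangle-a_0=c_l\Lambda_l+a_l-a_0=\langle\nu_l,z_0\rangle-(\mu_l-h).
\end{displaymath}
Multiplying by $\mu_l$ and summing, we find $\langle z_0,z\rangle\ge\|z_0\|^2-O(1/N)$, and so
\begin{displaymath}
\|z\|^2\ge2\langle z_0,z\rangle-\|z_0\|^2\ge\|z_0\|^2-O(1/N).
\end{displaymath}
For $i=0$ the main term in (\ref{eq:normz}) is a Riemann sum for $H(a_0)$.
Since $H(a_0)>\kappa^4\beta^2$, (\ref{eq:unb2}) holds for large $N$.
\qed

We can now answer the first question.

\begin{theorem}\label{th:main}
Let $0\le m\le M$, $M>0$, $\alpha>0$ and $\beta\ge0$.
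Suppose that (\ref{eq:qep}) is admissible, that one of the numbers $\delta_-(K)$, $\delta_+(K)$ is at most $m$, and that the other one is at most $M$.
Then $\fix K_\alpha$ contains a $\beta$-optimal point in each of the following cases:
\begin{description}
\item[{\rm (a)}] $\alpha>m$ and $M\alpha+(M-m)\beta>M^2$;
\item[{\rm (b)}] $\E$ is a Hilbert space, $m<\alpha\le M$ and $\beta^2>H(\alpha)$.
\end{description}
Conversely, whichever of $\delta_-(K)$, $\delta_+(K)$ is to be bounded by $m$, there is a linear problem which satisfies the two bounds and has $g>\beta$ on $\fix K_\alpha$
\begin{description}
\item[{\rm (c)}] in a Euclidean space, if $\alpha<m$, or if $m\le\alpha<M$ and $\beta^2<H(\alpha)$;
\item[{\rm (d)}] in a finite dimensional normed space, if $M\alpha+(M-m)\beta<M^2$.
\end{description}
\end{theorem}
{\it Proof }
In cases (a) and (b) choose $m'>m$, $M'>M$ and $\alpha'<\alpha$, with $m'\le M'$, so close to $m$, $M$ and $\alpha$ that the assumed inequalities remain true.
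If the conclusion fails, Lemma \ref{le:cover}(a) provides, after a possible reversal of the order, an $m'$-chain in $C$ and $y\in C$ such that $d(y,A_i)\le M'$ for all $i$ and $\Sigma(\alpha',\beta)$ has no solution in $C$.
In case (b) this contradicts Lemma \ref{le:upper}, since a solution can be projected onto $C$.
In case (a) take $q\in A_1$ with $\|q-y\|\le M'$, and put $t=\min\{1,\beta/M'\}$ and $z=(1-t)y+tq\in C$.
Then $\|z-y\|\le\beta$ and
\begin{displaymath}
d(z,A_i)\le(1-t)M'+tm'=\max\left\{m',\,M'-\frac{M'-m'}{M'}\beta\right\}<\alpha'
\end{displaymath}
for all $i$, again a contradiction.

Assertion (c) follows from Lemmas \ref{le:lower} and \ref{le:example}(a).
In proving (d) we may thus assume $\alpha\ge m$, which forces $m<M$.
Endow $\R^N$ with the norm
\begin{displaymath}
\|z\|=\max\left\{\max_i|z_i|,\ \frac{M}{M-m}\Bigl|\frac1N\sum_iz_i\Bigr|\right\},
\end{displaymath}
and take $y=0$ and $A_i=\{q_i\}$, where $q_i=(M-m-m/N)(1,\dots,1)+me_i$.
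Then $\|q_i\|=M$ and $\|q_i-q_j\|=m$ for $i\ne j$.
If $\|z\|\le\beta$, some coordinate $z_i$ is at most $\beta(M-m)/M$, and
\begin{displaymath}
\|q_i-z\|\ge M-\frac mN-\frac{M-m}M\beta>\alpha
\end{displaymath}
provided that $N$ is large.
Lemma \ref{le:example}(a) completes the proof.
\qed

For lower semicontinuous maps the threshold is $\alpha+\beta=\delta_+(K)$, and Example \ref{ex:line} shows that it is already sharp on the real line.
Its endpoint $\alpha=0$ indicates what remains true of the assertion of \cite{GePa11}.

\begin{corollary}\label{co:GePa}
Let (\ref{eq:qep}) be admissible, let $K$ be lower semicontinuous with closed or finite dimensional images, and let $f(x,\cdot)$ be $L$-Lipschitz for every $x\in C$.
Then for each $\varepsilon>L\delta_+(K)$ there is $x\in K(x)$ with $g(x)\le\varepsilon$.
The bound $L\delta_+(K)$ cannot be multiplied by a constant less than $1$.
\end{corollary}
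{\it Proof }
We may assume that $\E$ is separable.
By \cite[Theorem $3.1'''$]{Mi56}, a lower semicontinuous map from a metric space to a separable Banach space, whose images are nonempty, convex, and closed or finite dimensional, has a continuous selection.
Replacing one image by one of its points preserves lower semicontinuity, so a continuous selection passes through each point of the graph of $K$.

Take $\eta>0$ with $L(\delta_+(K)+3\eta)\le\varepsilon$.
For $p\in C$ choose finitely many continuous selections whose values at $p$ form an $\eta$-net of $K(p)$.
At every $x$ near $p$ their values form a $(\delta_+(K)+3\eta)$-net of $K(x)$.
By compactness, finitely many selections $\varphi_1,\dots,\varphi_k$ have the latter property at every $x\in C$.
Let $T(x)\subseteq K(x)$ be the convex hull of their values, so that $\delta_-(T)=\delta_+(T)=0$.
Theorem \ref{th:main}(a), with $m=\beta=0$ and $\alpha=2M=1/j$, gives points $x_j$ with $d(x_j,T(x_j))<1/j$ and $f(x_j,\varphi_i(x_j))\le0$ for all $i$.
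By (i) and the Lipschitz assumption, $f$ is jointly lower semicontinuous.
Hence a cluster point $x$ satisfies $x\in T(x)$ and $f(x,\varphi_i(x))\le0$ for all $i$, and so $g(x)\le\varepsilon$.
The last assertion follows from Example \ref{ex:line} with small $t$.
\qed

The second question concerns points of $\cl\fix K_\alpha$, as in Theorem \ref{th:CaGi}.
Here we can follow the dependence on the dimension $n\ge1$ exactly.
For $0<\alpha\le\delta$ and $\beta\ge0$ put
\begin{displaymath}
\beta_0=\min\{\alpha,\beta\},\qquad\omega=\sqrt{\alpha^2-\beta_0^2},\qquad\psi(t)=\frac{\delta^2+t^2}{2\delta},
\end{displaymath}
and let $\psi^n$ be the $n$th iterate of $\psi$.
One more lemma on chains is required.

\begin{lemma}\label{le:dim}
Let $C$ be a compact convex set of dimension at most $n$, let $A_1,\dots,A_k$ be a $\delta$-chain in $C$, and let $y\in C$ satisfy $d(y,A_i)\le\delta$ for all $i$.
If $0<\alpha\le\delta$ and $\beta\ge0$, then $\Sigma(\alpha,\beta)$ has a solution in $C$ in each of the following cases:
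\begin{description}
\item[{\rm (a)}] $(2^n-1)(\delta-\alpha)\le\beta_0$;
\item[{\rm (b)}] $\E$ is a Hilbert space and $\psi^n(\omega)\le\alpha$.
\end{description}
\end{lemma}
{\it Proof }
It is enough to solve $\Sigma(\alpha,\beta_0)$ in $C$ when $k=n$.
Indeed, by Helly's theorem in the affine hull of $C$, we only have to satisfy at most $n+1$ inequalities of $\Sigma(\alpha,\beta)$ at a time.
If they involve at most $n$ of the sets $A_i$, we use a chain of length $n$ which includes these sets, repeating terms if necessary.
If they involve $n+1$ of the sets, we replace $y$ by a point of the first one, use the chain formed by the others, and recall that $\beta_0\le\alpha$.
So let $k=n$.

(a) We prove by induction on $j=0,\dots,n$ that, for $0\le s\le2^{-j}\delta$, the convex hull of $\{y\}\cup A_1\cup\dots\cup A_j$ contains a point $z$ with
\begin{displaymath}
\|z-y\|\le(2^j-1)s,\qquad d(z,A_i)\le\delta-s\quad(i=1,\dots,j).
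\end{displaymath}
For $j=0$ take $z=y$.
For $j\ge1$ let $z'$ be the point which corresponds to $j-1$ and $2s$.
By convexity $d(z',A_j)\le\delta$, so there is $p\in A_j$ with $\|p-z'\|\le\delta$.
The point $z=z'+(s/\delta)(p-z')$ satisfies $\|z-z'\|\le s$ and $\|z-p\|\le\delta-s$, which completes the induction.
Now take $j=n$ and $s=\delta-\alpha$.
This is allowed, because $(2^n-1)s\le\alpha$ means $2^ns\le\delta$.

(b) Put $A_0=\{y\}$, $\omega_0=\omega$ and $\omega_i=0$ for $i\ge1$, and define $\rho_j\ge0$ by
\begin{displaymath}
\rho_j^2=\min_{z\in\E}\,\max_{0\le i\le j}\bigl(d(z,A_i)^2+\omega_i^2\bigr).
\end{displaymath}
Then $\rho_0=\omega$, and we claim that $\rho_j\le\psi(\rho_{j-1})$.
The claim gives $\rho_n\le\alpha$, so the projection onto $C$ of a minimizer for $j=n$ solves $\Sigma(\alpha,\beta_0)$.

We may assume that $\rho_j>0$ and, after a translation, that $0$ is a minimizer for $j$.
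Let $p_i$ be the projection of $0$ onto $A_i$.
The optimality condition provides weights $\lambda_i\ge0$ of sum $1$ such that $\sum_{i\le j}\lambda_ip_i=0$, and $\|p_i\|^2+\omega_i^2=\rho_j^2$ whenever $\lambda_i>0$.
Since $\rho_j>0$, we have $\lambda_j<1$.
With $\mu_i=\lambda_i/(1-\lambda_j)$ for $i<j$ and $\tau=\lambda_j/(1-\lambda_j)$ we get
\begin{displaymath}
\sum_{i<j}\mu_i=1,\qquad\sum_{i<j}\mu_i(p_i+\tau p_j)=0,\qquad\tau\|p_j\|=\tau\rho_j.
\end{displaymath}
Let $z'$ be a minimizer for $j-1$ and, for $i<j$, let $q_i$ be its projection onto $A_i$.
Then $\|q_i-z'\|^2+\omega_i^2\le\rho_{j-1}^2$ and $\langle p_i,q_i\rangle\ge\|p_i\|^2$.
Moreover $d(q_i,A_j)\le\delta$, so that $\tau\langle p_j,q_i\rangle\ge\tau\rho_j(\rho_j-\delta)$.
Therefore
\begin{align*}
0&\le\sum_{i<j}\mu_i\|(q_i-z')-(p_i+\tau p_j)\|^2\\
&=\sum_{i<j}\mu_i\bigl(\|q_i-z'\|^2-2\langle q_i,p_i+\tau p_j\rangle+\|p_i\|^2\bigr)-\tau^2\rho_j^2\\
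&\le\rho_{j-1}^2-\rho_j^2+2\tau\rho_j(\delta-\rho_j)-\tau^2\rho_j^2\\
&\le\rho_{j-1}^2-\rho_j^2+(\delta-\rho_j)^2=\rho_{j-1}^2+\delta^2-2\delta\rho_j,
\end{align*}
which is the claim.
\qed

\begin{theorem}\label{th:dim}
Let $\delta>0$, $\alpha>0$ and $\beta\ge0$.
Suppose that (\ref{eq:qep}) is admissible and $\delta_-(K)\le\delta$.
Then $\cl\fix K_\alpha$ contains a $\beta$-optimal point in each of the following cases:
\begin{description}
\item[{\rm (a)}] $\alpha>\delta$;
\item[{\rm (b)}] $\alpha\le\delta$, $\dim C\le n$ and $(2^n-1)(\delta-\alpha)<\beta_0$;
\item[{\rm (c)}] $\alpha\le\delta$, $\dim C\le n$, $\E$ is a Hilbert space and $\psi^n(\omega)<\alpha$.
\end{description}
Conversely, if $\alpha\le\delta$, there is a linear problem on the cube $[0,\delta]^n$ with $\delta_-(K)\le\delta$ and $g>\beta$ on $\cl\fix K_\alpha$
\begin{description}
\item[{\rm (d)}] for the $\ell_1$ norm, if $(2^n-1)(\delta-\alpha)>\beta_0$;
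\item[{\rm (e)}] for the Euclidean norm, if $\psi^n(\omega)>\alpha$.
\end{description}
\end{theorem}
{\it Proof }
In cases (a), (b) and (c) choose $\gamma_->\delta$ and $\alpha'<\alpha$ such that the assumptions remain true with $\gamma_-$ and $\alpha'$ in place of $\delta$ and $\alpha$.
If the conclusion fails, Lemma \ref{le:cover}(b) provides a $\gamma_-$-chain in $C$ and $y\in C$ such that $d(y,A_i)\le\gamma_-$ for all $i$ and $\Sigma(\alpha',\beta)$ has no solution in $C$.
But $z=y$ is a solution in case (a), and Lemma \ref{le:dim} gives one in the other two cases.

For (d) and (e) assume $\delta=1$, and take $y=0$,
\begin{equation}\label{eq:cube}
A_0=\{0\},\qquad A_j=[0,1]^{j-1}\times\{1\}\times\{0\}^{n-j}\quad(j=1,\dots,n).
\end{equation}
Since $A_i+e_j\subseteq A_j$ for $i<j$, these sets form a $1$-chain for both norms, and their convex hull is the cube.
By Lemma \ref{le:example}(b) it suffices to show that $\Sigma(\alpha,\beta)$ has no solution.
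Suppose that $z$ is one, and note that $\|z\|\le\beta_0$.

For the $\ell_1$ norm put $t_j=\alpha-\sum_{i>j}|z_i|$, so that $t_n=\alpha$ and $t_0\ge\alpha-\beta_0$.
For $j\ge1$ the inequality $d(z,A_j)\le\alpha$ gives $|1-z_j|\le t_j$, whence $t_{j-1}=t_j-|z_j|\le2t_j-1$.
Thus $1-\alpha+\beta_0\ge1-t_0\ge2^n(1-\alpha)$, contrary to the assumption of (d).

For the Euclidean norm put $t_j=(\alpha^2-\sum_{i>j}z_i^2)^{1/2}\le1$, so that $t_n=\alpha$ and $t_0\ge\omega$.
Again $|1-z_j|\le t_j$, whence $t_{j-1}^2\le t_j^2-(1-t_j)^2=2t_j-1$, that is, $t_j\ge\psi(t_{j-1})$.
Thus $\alpha\ge\psi^n(\omega)$, contrary to the assumption of (e).
\qed

When optimality is dropped, a bound on either one of the two jumps is enough.
Let $\theta_0=0$ and $\theta_{n+1}=(1+\theta_n^2)/2$, so that $\psi^n(0)=\theta_n\delta$.
The first values are $\theta_1=1/2$, $\theta_2=5/8$ and $\theta_3=89/128$.

\begin{corollary}\label{co:fix}
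Let $C\subseteq\E$ be a nonempty compact convex set of dimension at most $n$, where $n\ge1$, and let $K:C\rightrightarrows C$ have nonempty convex images.
Then
\begin{displaymath}
\inf_{x\in C}d(x,K(x))\le c\,\min\{\delta_-(K),\delta_+(K)\},
\end{displaymath}
where $c=1-2^{-n}$ in general and $c=\theta_n$ if $\E$ is a Hilbert space.
These constants are best possible in $\R^n$ with the $\ell_1$ norm and with the Euclidean norm respectively, even if the minimum is replaced by $\delta_-(K)$ alone or by $\delta_+(K)$ alone.
\end{corollary}
{\it Proof }
If the inequality fails, there are $\gamma>\min\{\delta_-(K),\delta_+(K)\}$ and $\alpha>c\gamma$ with $\fix K_\alpha=\emptyset$.
Apply Lemma \ref{le:cover}(a) with $f=0$, $\alpha'=c\gamma$ and $\beta=\alpha+\diam C$.
After a possible reversal we get a $\gamma$-chain in $C$ such that no point of $C$ is within distance $c\gamma$ of all its terms.
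This contradicts Lemma \ref{le:dim}, applied with $y\in A_1$ and with $\gamma$ and $c\gamma$ in place of $\delta$ and $\alpha$.

Now let $0<\alpha<c$ and $\beta=n$.
The sets (\ref{eq:cube}) form a $(1,n)$-chain and, as shown above, $\Sigma(\alpha,\beta)$ has no solution.
Lemma \ref{le:example}(a) gives a linear problem on the unit cube with $\delta_-(K)\le1$, and another one with $\delta_+(K)\le1$, such that $g>n$ on $\fix K_\alpha$.
Since $g\le\diam C\le n$, the set $\fix K_\alpha$ is empty.
\qed

\begin{remark}
The cases of equality in Theorems \ref{th:main} and \ref{th:dim} are not covered.
Moreover, for $m>0$ the dimension of the examples in Theorem \ref{th:main} is not bounded as the threshold is approached, and we have not determined the corresponding threshold in a fixed dimension.
\end{remark}

To conclude, we write down the extremal map of Corollary \ref{co:fix} in the Euclidean plane.
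On $C=[0,1]^2$ let
\begin{displaymath}
K(x)=\left\{\begin{array}{ll}
\{(0,0)\} & \mbox{ if } \|x\|\ge5/8,\\
\{(1,0)\} & \mbox{ if } \|x\|<5/8\mbox{ and }\|x-(1,0)\|\ge5/8,\\
{[0,1]}\times\{1\} & \mbox{ otherwise.}
\end{array}\right.
\end{displaymath}
Then $\delta_-(K)=1$.
The third case occurs only when $x_2<3/8$, so $d(x,K(x))\ge5/8$ at every point of the square.
This exceeds the Jung constant $1/\sqrt3$, which governs single-valued maps of the plane.

\begin{thebibliography}{99}

\bibitem{AdFr25}
Adams, H., Frick, F.: An optimal Brouwer's fixed point theorem for discontinuous functions. Preprint (2025)

\bibitem{Br68}
Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. 177, 283--301 (1968)

\bibitem{CaGi16}
Castellani, M., Giuli, M.: Approximate solutions of quasiequilibrium problems in Banach spaces. J. Global Optim. 64, 615--620 (2016); arXiv:1504.01428

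\bibitem{CaGi20}
Castellani, M., Giuli, M.: Existence of quasiequilibria in metric vector spaces. J. Math. Anal. Appl. 484, 123751 (2020)

\bibitem{CaGiPa18}
Castellani, M., Giuli, M., Pappalardo, M.: A Ky Fan minimax inequality for quasiequilibria on finite dimensional spaces. J. Optim. Theory Appl. 179, 53--64 (2018); arXiv:1712.03583

\bibitem{CoZu19}
Cotrina, J., Z\'u\~niga, J.: Quasi-equilibrium problems with non-self constraint map. J. Global Optim. 75, 177--197 (2019); arXiv:1803.03707

\bibitem{CrDi91}
Cromme, L.J., Diener, I.: Fixed point theorems for discontinuous mapping. Math. Programming 51, 257--267 (1991)

\bibitem{Cu97}
Cubiotti, P.: Existence of Nash equilibria for generalized games without upper semicontinuity. Internat. J. Game Theory 26, 267--273 (1997)

\bibitem{Fa72}
Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103--113. Academic Press, New York (1972)

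\bibitem{GePa11}
Georgiev, P.G., Pardalos, P.M.: Generalized Nash equilibrium problems for lower semi-continuous strategy maps. J. Global Optim. 50, 119--125 (2011)

\bibitem{Kl61}
Klee, V.: Stability of the fixed-point property. Colloq. Math. 8, 43--46 (1961)

\bibitem{Mi56}
Michael, E.: Continuous selections. I. Ann. of Math. 63, 361--382 (1956)

\bibitem{Ph04}
Phu, H.X.: Approximate fixed-point theorems for discontinuous mappings. Numer. Funct. Anal. Optim. 25, 119--136 (2004)

\bibitem{Sm69}
Smithson, R.E.: A note on $\delta$-continuity and proximate fixed points for multi-valued functions. Proc. Amer. Math. Soc. 23, 256--260 (1969)

\end{thebibliography}

\end{document}
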